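# The number of complex-valued critical points of the best rank-1 approximation in multilinear algebra

Claude

*Autonomous unpublished manuscript*

In this paper we count the critical points that arise when a supersymmetric tensor of order $N\ge3$ and dimension $I$ is approximated, in the least squares sense, by a complex-valued supersymmetric rank-1 tensor. The real problem leads to the eigenvectors of the tensor, whose generic number is of order $N^{I-1}$ for fixed $I$. We show that the complex problem can have almost the square of this number of critical points. (1) For every fixed $I\ge3$ and large $N$ we construct real-valued tensors with at least a constant times $N^{2I-3}$ nondegenerate critical points. This is within a factor $O(N)$ of the known upper bound. (2) For $I=2$, a nonzero tensor that is not unitarily equivalent to a monomial has at most $2N-4$ local optima and at most $5N-10$ critical points. Real-valued tensors attain both bounds for every $N\ne5$. (3) For $I=2$, if the associated form has at least three distinct roots, power iterations from at most $2N-4$ explicit starting points reach all local optima.

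**KEYWORDS:** multilinear algebra; higher-order tensors; rank-1 approximation; critical points; perturbation analysis

## 1. INTRODUCTION

### 1.1. Basic definitions and notation

We write scalars and scalar functions in lower case, vectors as italic capitals, matrices as bold-face capitals and tensors as script letters. The capitals $I$, $K$ and $N$ are positive integers. A bar denotes complex conjugation, $\circ$ the outer product, $\times_n$ the $n$-mode product and $\|\cdot\|$ the Frobenius norm.

A tensor $\mathcal A$ of order $N$ and dimension $I$ has entries $a_{i_1\cdots i_N}$ with $1\le i_n\le I$. We call it *supersymmetric* if permuting the indices leaves the entries unchanged; no conjugation is involved. Supersymmetric tensors correspond one-to-one to forms of degree $N$ on $\mathbb C^I$:

$$p(Z)=\sum a_{i_1\cdots i_N}z_{i_1}\cdots z_{i_N}$$

The tensor is real-valued exactly when $p$ has real coefficients. All tensors below are supersymmetric, and $N\ge3$ unless we say otherwise.

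### 1.2. Problem definition

We consider the minimization of

$$f(\lambda,U)=\|\mathcal A-\lambda\,U\circ\cdots\circ U\|^2,\qquad \lambda\in\mathbb C,\quad U\in\mathbb C^I,\quad\|U\|=1 \tag{1}$$

With $Z=\overline U$, the optimal $\lambda$ is $p(Z)$. The problem is therefore equivalent to the maximization of

$$g(Z)=\frac{|p(Z)|^2}{\|Z\|^{2N}} \tag{2}$$

over the complex projective space.

By a *critical point* we mean a point of this space at which $g$ is nonzero and stationary. Equivalently,

$$\mathcal A\times_2U^{\mathrm H}\cdots\times_NU^{\mathrm H}=\lambda U,\qquad\lambda\ne0 \tag{3}$$

A *local optimum* is a local maximum of $g$, and a *best approximation* is a global maximum. A critical point is *nondegenerate* if the Hessian of $g$ is nonsingular there. Its *index* is the number of positive eigenvalues of this Hessian, i.e. the number of independent descent directions of the cost function. We denote by $c(N,I)$ the largest number of nondegenerate critical points that a tensor can have.

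Reference [1] develops a first-order perturbation analysis, which follows one critical point at a time. It also points out that a real-valued tensor, unlike a generic real symmetric matrix, may have complex-valued critical points, and it computes them for $N=3$, $I=2$. This raises the question of how many critical points there can be.

For real $U$, Equation (3) is the eigenvector equation. A generic tensor has

$$e(N,I)=\sum_{k=0}^{I-1}(N-1)^k \tag{4}$$

eigenvectors over $\mathbb C$ [2], and this number bounds the number of nondegenerate real critical points. For complex $U$, Equation (3) contains both $U$ and $\overline U$, and (4) is no longer a bound.

Equation (3) has been studied mainly in connection with the geometric measure of entanglement. Treating $U$ and $\overline U$ as independent unknowns gives an upper bound of order $N^{2I-2}$ for fixed $I$ [3,4]. The average over complex Gaussian tensors is only of order $N^{I-1}$ [5]. For $I=2$ the maximum is also of the smaller order. This is a consequence of the theorem of Khavinson and Neumann [6] on rational harmonic functions, and bounds linear in $N$ appear in Reference [7], where the count is called the Hermitian distance degree. We know of no earlier example, in any fixed dimension, in which the count grows faster than $N^{I-1}$.

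Our main result, Theorem 2, shows that such examples exist in every dimension $I\ge3$. For fixed $I$ and large $N$ we obtain

$$\gamma\,N^{2I-3}\le c(N,I)\le N^{2I-2}$$

with $\gamma>0$ depending on $I$. Moreover, $\log c(N,I)/\log e(N,I)$ tends to 2 when both $N$ and $I$ tend to infinity. The lower bounds are realized by real-valued tensors.

For $I=2$ we obtain the exact value $c(N,2)=5N-10$ for $N\neq5$. The upper bound is a translation of the argument of References [6,8], and we do not claim that argument as ours. What has to be added is that tensors attain the bound. The same argument shows that there are at most $2N-4$ local optima, monomial tensors excepted. Reference [9] gives this bound for the best approximations of tensors with non-negative entries.

Three questions are not settled here: the remaining factor $N$ for $I\ge3$, the maximal number of local optima for $I\ge3$, and the exact values for $N=5$, $I=2$.

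In Section 2 we recall the matrix case and the algebraic upper bound. Section 3 contains the main construction. In Section 4 we exhibit tensors with many equivalent best approximations. Section 5 treats $(2\times2\times\cdots\times2)$-tensors, and Section 6 concludes.

## 2. THE MATRIX CASE AND THE ALGEBRAIC BOUND

For $N=2$, Equation (3) reads $\mathbf A\overline U=\lambda U$ and implies $\mathbf A\mathbf A^{\mathrm H}U=|\lambda|^2U$. If the singular values are distinct and nonzero, there are exactly $I$ critical points. If $\mathbf A$ is also real, these points are real. Thus nothing new appears over $\mathbb C$.

For higher orders we first describe $g$ near a critical point. A unitary change of co-ordinates moves the point to $(1\ 0\ \cdots\ 0)^{\mathrm T}$ and makes $\lambda$ positive. With $Y=(z_2\ \cdots\ z_I)^{\mathrm T}$ we then have

$$p(Z)=\lambda\left(z_1^N+z_1^{N-2}\,Y^{\mathrm T}\mathbf BY+O(\|Y\|^3)\right) \tag{5}$$

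in which $\mathbf B$ is complex symmetric. Hence

$$\log g(1,Y)=2\log\lambda+2\operatorname{Re}(Y^{\mathrm T}\mathbf BY)-N\|Y\|^2+O(\|Y\|^3) \tag{6}$$

We call the singular values $\mu_1,\dots,\mu_{I-1}$ of $2\mathbf B/N$ the *multipliers* of the critical point. By the Takagi factorization of $\mathbf B$, the quadratic form in (6) has the eigenvalues $N(-1\pm\mu_i)$. The point is therefore nondegenerate exactly when no multiplier equals 1. Its index is the number of multipliers greater than 1, and is at most $I-1$.

The following bound is essentially that of References [3,4]. We include the proof in our normalization.

**Theorem 1**

We have

$$c(N,I)\le\sum_{k=0}^{I-1}(N-1)^{2k}\le\min\{e(N,I)^2,\;N^{2I-2}\}$$

*Proof*

Put $P=\nabla p/N$, and let $\overline P$ be the polynomial map with conjugated coefficients. By Bézout's theorem the system

$$P(Z)=W,\qquad \overline P(W)=Z \tag{7}$$

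has at most $(N-1)^{2I}$ nonsingular solutions. One of them is $Z=W=0$.

In the co-ordinates of (5), a critical point gives the solution $Z=W=(\lambda^{-1/(N-2)}\ 0\ \cdots\ 0)^{\mathrm T}$. At this solution the Jacobian of $P$ is $\mathbf J=\operatorname{diag}(N-1,\,2\mathbf B/N)$. The solution is nonsingular exactly when 1 is not an eigenvalue of $\overline{\mathbf J}\mathbf J$, i.e. exactly when the critical point is nondegenerate.

System (7) is invariant under $(Z,W)\mapsto(\zeta Z,\zeta^{N-1}W)$ whenever $\zeta^{N(N-2)}=1$. Each nondegenerate critical point thus accounts for $N(N-2)=(N-1)^2-1$ nonsingular solutions, and different points account for different solutions. This proves the first inequality. The second is elementary. ■

**Example 1**

Take $p=z_1^3+\cdots+z_I^3$. After rescaling $Z$, the condition for a critical point is $z_i^2=\overline z_i$ for all $i$. Each $z_i$ is then zero or a cube root of unity, so there are $(4^I-1)/3$ critical points. The Jacobian $\operatorname{diag}(2z_i)$ has singular values 0 and 2 only, so all these points are nondegenerate. Hence $c(3,I)=(4^I-1)/3$.

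For a diagonal tensor of order $N$ the same calculation gives only $((N+1)^I-1)/N$ points. Large orders require another idea. □

## 3. TENSORS OF DIMENSION THREE AND HIGHER

### 3.1. Derivation

**Theorem 2**

1. Let $I\ge3$ and $N\ge4(I-2)$, and put

$$d=\left\lfloor\frac N{2I-4}\right\rfloor,\qquad m=d^{\,I-2},\qquad q=\left\lfloor\frac N2\right\rfloor m$$

There is a real-valued tensor of order $N$ and dimension $I$ with at least $(m-1)(q-5)$ nondegenerate critical points. In particular, for fixed $I$ and $N\to\infty$,

$$c(N,I)\ge\frac{1+o(1)}{2\,(2I-4)^{2I-4}}\;N^{2I-3}$$

2. Fix $I\ge3$ and $0\le j\le I-2$. There is a $\gamma>0$ such that, for all sufficiently large $N$, some real-valued tensor has at least $\gamma N^{I-1+j}$ nondegenerate critical points of index $j$.

3. For every $\eta>0$ there is an $n_0$ such that, whenever $N\ge n_0$ and $I\ge n_0$, some real-valued tensor has at least $e(N,I)^{2-\eta}$ nondegenerate critical points.

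The proof uses three lemmas. The first replaces (2) by a simpler function. With a polynomial $s$ on $\mathbb C^K$, not necessarily homogeneous, we associate

$$\varphi_s(Z)=\operatorname{Re}s(Z)-\|Z\|^2 \tag{8}$$

For any real function, the index of a critical point will again mean the number of positive eigenvalues of the Hessian. We repeatedly use the fact that finitely many nondegenerate critical points persist, with their indices, under a perturbation that is small in $C^2$ near these points.

**Lemma 1**

Let $s$ be a polynomial on $\mathbb C^K$ with real coefficients and degree at most $N$. Given finitely many nondegenerate critical points of $\varphi_s$, there is a real-valued tensor of order $N$ and dimension $K+1$ that has at least as many nondegenerate critical points of each index.

*Proof*

For $\delta>0$, let $p$ be the form of degree $N$ determined by

$$p(1,Y)=1+\frac{N\delta^2}{2}\,s(Y/\delta)$$

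Then

$$\frac{\log g(1,\delta Z)}{N\delta^2}=\frac{2}{N\delta^2}\log\left|1+\frac{N\delta^2}2s(Z)\right|-\frac1{\delta^2}\log\left(1+\delta^2\|Z\|^2\right)$$

As $\delta\to0$, the right-hand side converges to $\varphi_s$ in $C^2$ on bounded sets. It suffices to take $\delta$ small. ■

The second lemma provides many critical points in a single complex variable. It adapts an idea of Wilmshurst [10], who obtained harmonic polynomials with many zeros by intersecting two pencils of lines.

**Lemma 2**

Let $m,q\ge2$ be integers. For sufficiently small $\epsilon>0$ the function

$$\psi_0(t)=\operatorname{Re}\left(t^{2m}+\epsilon(1+t)^q\right)-|t|^{2m},\qquad t\in\mathbb C \tag{9}$$

has at least $(m-1)(q-5)/2$ nondegenerate critical points of index 0, and at least $(m-1)(q-5)/2$ of index 1.

*Proof*

In polar co-ordinates $t=r\mathrm e^{\mathrm i\theta}$ we have

$$\psi_0=-2r^{2m}\sin^2(m\theta)+\epsilon\,w(r,\theta),\qquad w=\operatorname{Re}(1+r\mathrm e^{\mathrm i\theta})^q$$

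The first term attains its maximum along the rays $\theta_k=k\pi/m$. We begin by counting the critical points of $w$ along these rays. Subscripts $r$ and $\theta$ denote partial derivatives.

For $0<\theta<\pi$, put $\beta(r)=\arg(1+r\mathrm e^{\mathrm i\theta})$. Its derivative is $\sin\theta/|1+r\mathrm e^{\mathrm i\theta}|^2>0$, and it increases from 0 to $\theta$ as $r$ runs through $(0,\infty)$. Furthermore,

$$w_r=q\,|1+r\mathrm e^{\mathrm i\theta}|^{q-1}\cos\bigl(\theta+(q-1)\beta(r)\bigr)$$

The argument of the cosine runs through an open interval of length $(q-1)\theta$. Thus $w(\cdot,\theta)$ has at least $(q-1)\theta/(2\pi)-1$ nondegenerate maxima, and the same bound holds for the minima. Since $w$ is even in $\theta$, the rays with $k=\pm1,\dots,\pm(m-1)$ together carry at least

$$2\sum_{k=1}^{m-1}\left(\frac{(q-1)k}{2m}-1\right)=\frac{(m-1)(q-5)}2$$

points of each type.

Let $(r_0,\theta_k)$ be one of these points and substitute $\theta=\theta_k+\epsilon\vartheta$. After division by $\epsilon$, the conditions for a critical point of $\psi_0$ become

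$$w_r(r,\theta_k)+O(\epsilon)=0,\qquad -4m^2r^{2m}\vartheta+w_\theta(r,\theta_k)+O(\epsilon)=0$$

with smooth remainders. For $\epsilon=0$ this system has a solution with $r=r_0$, at which the Jacobian is triangular and nonsingular. The implicit function theorem gives a critical point of $\psi_0$ for small $\epsilon$. In the co-ordinates $(r,\theta)$ its Hessian is

$$\begin{pmatrix}\epsilon\,w_{rr}(r_0,\theta_k)+O(\epsilon^2)&O(\epsilon)\\ O(\epsilon)&-4m^2r_0^{2m}+O(\epsilon)\end{pmatrix}$$

The maxima along the rays therefore give nondegenerate points of index 0, and the minima give nondegenerate points of index 1. ■

The third lemma is the main step. It reproduces (9), with exponents $m$ and $q$ that can be much larger than $N$, by means of a polynomial of degree at most $N$ in several variables.

**Lemma 3**

Let $K\ge2$ and $N\ge4(K-1)$, and put $d=\lfloor N/(2K-2)\rfloor$, $m=d^{K-1}$ and $q=\lfloor N/2\rfloor m$. There is a polynomial $s$ on $\mathbb C^K$, with real coefficients and degree at most $N$, such that $\varphi_s$ has at least $(m-1)(q-5)/2$ nondegenerate critical points of each of the indices $K-1$ and $K$.

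*Proof*

Consider the curve

$$Z(t)=\left(t\ \ t^d\ \ t^{d^2}\ \cdots\ t^{d^{K-1}}\right)^{\mathrm T}$$

Every integer $a$ with $0\le a\le q$ can be written as $a=a_1+a_2d+\cdots+a_Kd^{K-1}$, with $0\le a_k\le d-1$ for $k<K$ and $0\le a_K\le\lfloor N/2\rfloor$. On the curve, $t^a$ equals the monomial $z_1^{a_1}\cdots z_K^{a_K}$. The degree of this monomial is at most $(K-1)(d-1)+N/2\le N$. Hence there is a real polynomial $h$ of degree at most $N$ with

$$h(Z(t))=(1+t)^q$$

Put $t=z_1$ and $v_k=z_{k+1}-z_k^d$ for $1\le k\le K-1$. The map $Z\mapsto(t,V)$ is a polynomial automorphism of $\mathbb C^K$, and the curve is given by $V=0$. In these co-ordinates define

$$\psi(t,V)=\operatorname{Re}\left(z_K^2+\epsilon h(Z)\right)-|z_K|^2-\sigma\sum_{k<K}|z_k|^2$$

On the curve we obtain

$$\psi(t,0)=\psi_0(t)-\sigma\sum_{k<K}|t|^{2d^{k-1}}$$

First fix $\epsilon$ as in Lemma 2. Then fix $\sigma>0$ so small that the critical points found in that lemma persist for $\psi(t,0)$.

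Now consider, for large $\kappa>0$, the function

$$\chi(t,V)=\kappa\operatorname{Re}\sum_{k=1}^{K-1}v_k^2+\psi(t,V) \tag{10}$$

In terms of real gradients, its critical points are the solutions of

$$\nabla_V\operatorname{Re}\sum_kv_k^2+\kappa^{-1}\nabla_V\psi=0,\qquad\nabla_t\psi=0$$

For $\kappa^{-1}=0$, each nondegenerate critical point $t_0$ of $\psi(t,0)$ gives the solution $(t_0,0)$. The Jacobian there is block triangular and nonsingular, so the solution persists for large $\kappa$.

At the resulting critical point, the $V$-block of the Hessian of $\chi$ is $\kappa$ times a fixed nonsingular matrix, plus a bounded term. The fixed matrix is the Hessian of $\operatorname{Re}\sum v_k^2$, which has $K-1$ positive and $K-1$ negative eigenvalues. All other blocks remain bounded. The Schur complement of the $V$-block therefore converges to the Hessian of $\psi(t,0)$ at $t_0$. Consequently the point is nondegenerate, and its index exceeds that of $t_0$ by $K-1$.

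Finally, in the original co-ordinates, (10) is the real part of

$$\kappa\sum_{k=1}^{K-1}(z_{k+1}-z_k^d)^2+z_K^2+\epsilon h(Z)$$

minus $|z_K|^2+\sigma\sum_{k<K}|z_k|^2$. The displayed polynomial is real, and its degree is at most $N$ because $2d\le N$. Replacing $z_k$ by $z_k/\sqrt\sigma$ for $k<K$ brings $\chi$ into the form (8). ■

*Proof of Theorem 2*

Part 1 follows from Lemma 3 with $K=I-1$ and Lemma 1.

For the other parts we add polynomials that depend on disjoint sets of variables. The functions (8) then add as well. The numbers of nondegenerate critical points multiply, the indices add, and the degree remains at most $N$.

For part 2 we also need a block in one variable. Take $s(z)=z^2+\epsilon\,u(z)$, in which $u$ is the Chebyshev polynomial of degree $N$. With $z=x+\mathrm iy$ we have $\varphi_s=-2y^2+\epsilon\operatorname{Re}u(z)$. Each real critical point of $u$ is a critical point of $\varphi_s$, with Hessian $\operatorname{diag}(\epsilon u'',\,-4-\epsilon u'')$. For small $\epsilon>0$ this gives at least $\lfloor(N-1)/2\rfloor$ nondegenerate points of index 0.

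If $j=0$, we use $I-1$ such blocks. If $j\ge1$, we use $I-2-j$ of them together with the polynomial of Lemma 3 for $K=j+1$. The latter contributes at least a positive constant times $N^{2j+1}$ points of index $j$. In both cases the product is at least $\gamma N^{I-1+j}$, and Lemma 1 applies.

For part 3 we may assume $\eta<1$. Fix $K\ge2$ with $(2K-1)/K>2-\eta/2$. For all sufficiently large $N$, Lemma 3 gives a block with at least $N^{(2-\eta/2)K}$ nondegenerate critical points. Take $\lfloor(I-1)/K\rfloor$ copies, which occupy at least $I-K$ variables. In the remaining variables take $s=0$, which contributes one nondegenerate point. If $I\ge4K/\eta$, the total is at least

$$N^{(2-\eta/2)(I-K)}\ge N^{(2-\eta)I}\ge e(N,I)^{2-\eta}$$

Lemma 1 completes the proof. ■

### 3.2. Interpretation

**Example 2**

Let $I=3$. For $N=20$ we have $m=10$ and $q=100$. Theorem 2 gives a real-valued tensor with at least 855 critical points, whereas $e(20,3)=381$. For $N=100$ the corresponding numbers are $122\,255$ and $9901$. □

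The points counted in Theorem 2 are nondegenerate. Each of them admits a regular first-order perturbation analysis, and the lower bounds hold on open sets of tensors. For fixed $I\ge3$, only a fraction $O(N^{2-I})$ of the points in part 1 can be real. A real analysis thus misses almost all of them.

The points in part 1 are saddle points, and the construction says nothing about the quality of the corresponding approximations. Part 2 shows that even the saddle points with a single descent direction can outnumber the eigenvectors by a factor of order $N$.

The remaining gap is related to a question about harmonic polynomials. Let $\alpha$ and $\beta$ be complex polynomials of degrees $d^2$ and $d$. Apply the proofs of Lemmas 1 and 3 to the curve $z_2=\beta(z_1)$ and the function $2\operatorname{Re}\int\alpha\beta'\,\mathrm dt-|\beta|^2$. This shows that the nonsingular solutions of $\alpha(t)=\overline{\beta(t)}$ with $\beta'(t)\ne0$ number at most $c(2d,3)$. An upper bound $c(N,3)=O(N^3)$ would therefore limit their number to $O(d^3)$, which is the order conjectured in Reference [11].

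## 4. EQUIVALENT BEST APPROXIMATIONS

We next show that, for fixed $I$ and large $N$, the best approximations alone can outnumber the eigenvectors. The case $I=2$ will be used in Section 5.

**Theorem 3**

Let $I\ge2$ and let $k=N-I$ be positive with $k(k-2)>2I$. The real-valued tensor associated with

$$p(Z)=z_1z_2\cdots z_I\,(z_1^k+\cdots+z_I^k) \tag{11}$$

has finitely many best approximations, and their number is at least $I(N-I)^{I-1}$.

*Proof*

Normalize $\|Z\|=1$ and put $x_i=|z_i|^2$. At a maximum all $x_i$ are positive. We have

$$\log g(Z)\le\omega(X)=\sum_i\log x_i+2\log\sum_ix_i^{k/2}$$

with equality exactly when all $z_i^k$ have the same argument. Each maximizer of $\omega$ on the simplex thus gives exactly $k^{I-1}$ best approximations.

Put $x_i=(1+y_i)/I$ with $\sum y_i=0$. The quadratic part of $\omega$ at the centre of the simplex is

$$\frac{k(k-2)-2I}{4I}\sum_iy_i^2$$

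Hence the centre is not a maximizer. Any other point has at least $I$ distinct images under permutations of the co-ordinates, which proves the lower bound.

At a maximizer, the Lagrange conditions say that $1/x_i+b\,x_i^{k/2-1}$ is independent of $i$, for some $b>0$. Since $k>2$, this function of $x_i$ first decreases and then increases. The $x_i$ therefore take at most two values, so the maximizers lie on finitely many open segments. On each segment $\omega$ is analytic and tends to $-\infty$ at both ends. It follows that there are finitely many maximizers. ■

## 5. THE CASE OF $(2\times2\times\cdots\times2)$-TENSORS

### 5.1. Derivation

Now let $I=2$, so that the projective space is the Riemann sphere with co-ordinate $z=z_2/z_1$. We call $\mathcal A$ *monomial* if a unitary change of co-ordinates turns $p$ into a nonzero multiple of $z_1^{N-k}z_2^k$ with $0<k<N$.

We write $p_i$ and $p_{ij}$ for the partial derivatives of $p$. The symmetric power iteration replaces $U$ by the normalized left-hand side of (3). In terms of $Z$ it is the iteration of the map

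$$\tau(Z)=\left(\overline{p_1(Z)}:\overline{p_2(Z)}\right) \tag{12}$$

which we extend by continuity to the multiple roots of $p$.

**Theorem 4**

Let $\mathcal A\ne0$ be a complex-valued $(2\times2\times\cdots\times2)$-tensor of order $N\ge3$, and let $\nu$ be the number of distinct roots of $p$ on the sphere.

1. If $\mathcal A$ is monomial, the critical points form a circle, and all of them are best approximations.
2. Otherwise there are at most $2N-4$ local optima and at most $5N-10$ critical points, degenerate ones included. If $\nu\ge3$, these bounds hold with $\nu$ in place of $N$.
3. If $\nu\ge3$, every local optimum is the limit of the power iteration started at a root of the form $p_{11}p_{22}-p_{12}^2$, which has degree $2N-4$.

We use the following theorem of Fatou (Reference [12], Sections 8 and 10). Suppose that a rational map of degree at least 2 has a fixed point at which its derivative has modulus less than 1, or is equal to 1. Then the orbit of some branch point of the map converges to this fixed point. Here a *branch point* is a point at which the map is not locally injective.

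*Proof*

Suppose first that $\nu\ge3$. A root of $p$ of multiplicity $n$ is a root of the greatest common divisor of $p_1$ and $p_2$ of multiplicity exactly $n-1$. By Euler's identity there are no other common roots. Hence $\tau$ is the conjugate of a rational map of degree $\nu-1$.

If $\ell(Z)$ is a linear factor of $p$, then $\tau$ maps its root to $\overline{\nabla\ell}$, which is orthogonal to that root. Thus no root of $p$ is fixed, and by (3) the fixed points of $\tau$ are exactly the critical points. The second iterate $\tau^2$ is a rational map of degree $(\nu-1)^2\ge4$, so there are finitely many of them.

Consider a critical point with multiplier $\mu$. In the co-ordinates of (5), $\mathbf B$ is a scalar $b$ and

$$\tau(z)=\overline{2bz/N}+O(|z|^2)$$

The derivative of $\tau^2$ at the point is therefore $\mu^2$. If $\mu\le1$, Fatou's theorem gives a branch point of $\tau^2$ whose orbit under $\tau^2$ converges to the critical point. This branch point, or its image under $\tau$, is a branch point of $\tau$. Since $\tau$ is continuous and fixes the limit, the whole orbit under $\tau$ converges to it.

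By the Riemann–Hurwitz formula, $\tau$ has at most $2\nu-4$ branch points. Each orbit has at most one limit, so at most $2\nu-4$ critical points have $\mu\le1$. By (6) these include all local optima.

The branch points of $\tau$ are roots of the Jacobian determinant of $(p_1,p_2)$, which is $p_{11}p_{22}-p_{12}^2$. This proves part 3.

The critical points with $\mu>1$ are nondegenerate saddle points; let there be $n_s$ of them. We apply the Poincaré–Hopf theorem to the gradient of $g$. Each root of $p$ is an isolated minimum and contributes $1$, and each of the $n_s$ saddle points contributes $-1$. At a critical point with $\mu\le1$ the Hessian has a nonzero eigenvalue. By the splitting lemma, the contribution $\iota$ of such a point is $-1$, $0$ or $1$. We obtain

$$n_s=\nu-2+\sum_{\mu\le1}\iota\;\le\;3\nu-6 \tag{13}$$

The total number of critical points is at most $(2\nu-4)+(3\nu-6)=5\nu-10$.

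It remains to consider $\nu\le2$. For $\nu=1$ the tensor has rank 1, and there is a single critical point. For $\nu=2$ we may assume that $p=z_1^{N-k}(z_2-az_1)^k$, with $0<k<N$ and $a\ge0$. The critical points are the solutions of

$$k(1+|z|^2)=N(|z|^2-a\overline z)$$

If $a=0$, the tensor is monomial and the solutions form the circle $|z|^2=k/(N-k)$. The function $g$ is constant on this circle and attains its maximum there.

If $a>0$, then $z$ is real and $(N-k)z^2-Naz-k=0$, so there are two critical points. One is the global maximum. By the Poincaré–Hopf theorem the other contributes $-1$ and is not a local optimum. Both bounds of part 2 hold, because $N\ge3$. ■

**Theorem 5**

For every $N\ge3$ with $N\ne5$ there is a real-valued $(2\times2\times\cdots\times2)$-tensor with exactly $2N-4$ best approximations and exactly $5N-10$ critical points, all nondegenerate. Hence $c(N,2)=5N-10$ for these orders.

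*Proof*

It suffices to find a real form with $N$ distinct roots and $2N-4$ nondegenerate global maxima of $g$. These maxima then exhaust the critical points with $\mu\le1$, and (13) gives exactly $3N-6$ nondegenerate saddle points.

For $N=3$ take $p=z_1^3+z_2^3$. The two co-ordinate vectors are global maxima with multiplier 0.

For $N=4$ take $p=z_1^4+\sqrt8\,z_1z_2^3$. With $r=|z|$ we have $|p(1,z)|\le1+\sqrt8\,r^3$ and

$$(1+r^2)^2-(1+\sqrt8\,r^3)=r^2(r-\sqrt2)^2$$

Thus $g\le1$, with equality at $z=0$ and at the three solutions of $z^3=\sqrt8$. The first point has multiplier 0. At the other three, the second derivatives in the radial and angular directions are negative, and the mixed derivative vanishes by symmetry.

For $N\ge6$ take (11) with $I=2$ and $k=N-2\ge4$. This form has $N$ distinct roots, and Theorem 3 gives $2N-4$ global maxima. At these maxima $z^k$ is positive. The angular second derivative is negative there, and the mixed derivative again vanishes by symmetry.

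For the radial direction put $|z|=\mathrm e^x$. Along the rays on which $z^k$ is positive,

$$\frac{\mathrm d}{\mathrm dx}\log g=k\tanh(kx/2)-N\tanh x$$

The maxima have $x\ne0$, by the proof of Theorem 3. For $x>0$ the logarithmic derivative of $\tanh(kx/2)/\tanh x$ is $k/\sinh(kx)-2/\sinh(2x)$, which is negative because $k>2$. The positive zero of the radial derivative is therefore simple, and so is the negative zero by symmetry. Hence all the maxima are nondegenerate. ■

### 5.2. Interpretation

For $N=3$ the bound is $5N-10=5$. This agrees with Example 5 of Reference [1], where up to three real critical points can be accompanied by a complex conjugated pair.

Theorem 1 of Reference [1] shows that the real best approximations of a nonzero real $(2\times2\times\cdots\times2)$-tensor of odd order form a discrete set. Over $\mathbb C$ the parity of the order plays no role. By Theorem 4, a continuum occurs exactly for the monomial tensors.

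A perturbation analysis of the global optimum has to compare all competing local optima. For $\nu\ge3$, part 3 of Theorem 4 gives a set of starting points from which none of them is missed: one roots a single polynomial of degree $2N-4$ and runs the power iteration from each root. Some of these runs may fail to converge or may end at other critical points, and we make no claim about the speed of convergence. By Theorem 5, no smaller number of starting points can suffice in general when $N\ne5$.

**Example 3**

For $N=5$ take $p=z_1^5+\frac53z_1z_2^4$. The point $z=0$ is a local optimum with multiplier 0. For fixed $\rho=|z|^2>0$, the function $g$ is largest where $z^4$ is positive, and there

$$\sqrt g=\frac{1+\frac53\rho^2}{(1+\rho)^{5/2}}$$

The derivative of this expression has the sign of $-(\rho-1)(\rho-3)$. The four solutions of $z^4=9$ are therefore local optima as well. Together with Theorem 4, this shows that the maximal number of isolated local optima for $N=5$ is five or six. We have not decided between these values. □

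## 6. CONCLUSION

We have studied the number of complex-valued critical points of the best supersymmetric rank-1 approximation. In every fixed dimension $I\ge3$, real-valued tensors of large order $N$ can have at least a constant times $N^{2I-3}$ nondegenerate critical points. This determines the maximum up to a factor $O(N)$. When the order and the dimension are both large, the maximum is, on a logarithmic scale, the square of the number of eigenvectors.

In dimension 2, apart from the monomial tensors, there are at most $2N-4$ local optima and $5N-10$ critical points, and both bounds are attained for $N\ne5$. Whether the number of isolated local optima remains of order $N^{I-1}$ in higher dimensions is left open.
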